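# Rereading History: Minimax Regret for Bandits with Time-Average Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with time-average ranking feedback, a learner proposes a slate of actions and sees only a noisy ranking of it. The ranking follows a Plackett–Luce model at temperature $\tau$, in which each action is scored by the average utility it has delivered so far. Liu et al. showed that sublinear regret is impossible at low temperature, and possible at constant temperature if the utilities vary slowly. The case of arbitrary utilities at constant temperature was left open. We settle it by rereading history: the learner repeatedly re-measures its whole past consumption, and each measurement cancels the error of the previous one. This gives regret $\tilde O(T^{6/7})$ against adaptive adversaries, with no assumption on variation. We also prove a matching lower bound. For any fixed number of actions, at least three, and $T^{-1/7}\le\tau\le1$, the minimax regret is $\min\{T,\ e^{1/(7\tau)}T^{6/7}\}$ up to logarithmic factors. Learnability therefore has a sharp threshold at $\tau=1/\ln T$.

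## 1 Introduction

A person who ranks several options seldom judges only the latest experience. A customer ranking restaurants draws on every meal eaten at each of them. The platform that makes the recommendations then has a difficult signal to work with. It is ordinal, it depends on what was recommended earlier, and it reacts ever more slowly as experience accumulates.

**The Open Problem.** Liu, Chen, Fan, Farina, Ozdaglar and Zhang [1] formalize this setting for adversarial utilities. In their bandit model, the proposed actions are ranked by a Plackett–Luce model whose scores are the actions' empirical mean utilities. They show that linear regret is unavoidable at small temperatures, of order $1/\log T$. At constant temperature they obtain sublinear regret, provided the variation $\sum_t\|u_t-u_{t-1}\|$ of the utilities grows slowly enough. They remove this assumption under full information, but not under bandit feedback. The remaining question is whether the bandit problem is learnable at constant temperature for arbitrary utilities.

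**Algorithmic Contribution.** We show that it is. Our approach resembles an idea of Sankagiri, Etesami, Fatemi and Grossglauser [2], developed for stochastic contextual dueling bandits. Past consumption has already been paid for, so a learner may ask about it many times without new regret. With time-average rankings, every utility ever consumed stays inside the scores, and every later comparison asks about it again.

Our algorithm, RECAP (Re-Estimate Cumulative Accrued Payoffs), echoes this in two ways. First, it obtains its comparisons by pairing actions that it was going to propose anyway. Second, it regularly takes a fresh reading of the total utility that each action has ever delivered. Its update is built so that each reading replaces the previous one. Measurement errors therefore do not accumulate, and small probabilities do not amplify them.

**Lower Bound Contribution.** The resulting exponent $6/7$ is optimal against adaptive adversaries, and so is the exponential dependence on $1/\tau$. Our adversary makes the cumulative utilities of two good actions drift apart while their empirical means move together. Only comparisons with a bad action reveal the drift. A simpler version of the construction shows that the exponent under full information is $5/6$. Bandit feedback is thus polynomially harder in $T$, in contrast to the case of numerical feedback.

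**Related Work.** The closest work is [1]. The model, and the device of estimating scores over a window by comparison with a reference action, come from there. Maran et al. [3] earlier studied noiseless rankings of empirical means. They gave algorithms for stochastic rewards and an impossibility result for adversarial ones.

Our analysis resembles that of [2] in outline: isolate a property of the history, bound the regret given that property, and show that it holds with high probability. The model of [2] is different, and we use none of its lemmas.

Our update is a relative of log-barrier mirror descent [4, 5]. Zimmert and Marinov [6] showed that bandit updates of this kind can avoid importance weights. Our lower bound uses blocks of random signs, as in learning with delays [7]. It centres each sign at its public posterior mean, like the insider in Kyle's trading model [8].

## 2 Model and Algorithm

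**Basic Setup.** There are $A\ge2$ actions, labelled $0,\dots,A-1$. In round $t$, an adversary picks $u_t\in[-1,1]^A$. As in [1], one *reference action* has utility zero: $u_t(0)=0$. The learner proposes a *slate*, which is a multiset of $K\ge2$ actions. The adversary is adaptive. It knows the algorithm and all earlier slates and rankings, but not the current slate.

Let $x_t(a)$ be the fraction of the slate occupied by $a$. The exposure, accrued payoff and score of $a$ are
$$n_t(a)=\sum_{s\le t}x_s(a),\qquad W_t(a)=\sum_{s\le t}x_s(a)u_s(a),\qquad \mu_t(a)=\frac{W_t(a)}{n_t(a)}.$$

The learner observes only a ranking of the slate. The ranking is built by repeatedly removing one remaining entry, chosen with probability proportional to $e^{\mu_t(a)/\tau}$. The temperature $\tau>0$ is known. In this model, a given copy of $a$ precedes a given copy of $0$ with probability $\sigma(\mu_t(a)/\tau)$, where $\sigma(v)=1/(1+e^{-v})$.

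With $U_t(a)=\sum_{s\le t}u_s(a)$, the regret is
$$R_T=\max_aU_T(a)-\sum_aW_T(a).$$
The minimax regret $R_T^*$ is the infimum over learners of the supremum over adversaries of $\mathbb E R_T$.

**Algorithm.** RECAP works in blocks of $m$ rounds and holds a distribution $\pi_j$ fixed during block $j$.

> **Algorithm 1: RECAP**
>
> **Input:** step size $\eta$ and block length $m$.
>
> **Initialization:** $p=1/(12\eta T)$, $\gamma=p/A$, $\pi_1$ uniform, $\hat W_0=0$.
>
> For blocks $j=1,2,\dots$:
>
> 1. If $\min_a\pi_j(a)<p$, *halt* and play arbitrarily from then on.
> 2. In each round, draw a slate as follows. For each $a\ne0$, the slate with $K-1$ copies of $a$ and one copy of $0$ has probability $\gamma$. The slate with $K$ copies of $a\neq0$ has probability $\pi_j(a)-\gamma(K-1)/K$. The slate with $K$ copies of $0$ has probability $\pi_j(0)-\gamma(A-1)/K$.
> 3. Call a round a *probe* of $a\neq 0$ if its slate contains both $a$ and $0$. In a probe, let $Y_t$ be the fraction of pairs (copy of $a$, copy of $0$) in which $a$ is ranked higher. Let $V^+=\sum Y_t$ and $V^-=\sum(1-Y_t)$, summed over the block's probes of $a$.
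> 4. Set $\hat W_j(a)=n_{jm}(a)\,\tau\ln(V^+/V^-)$. Use $\hat W_j(a)=0$ if $a=0$ or $V^+V^-=0$.
> 5. Update
> $$\tilde\pi_j(a)=\pi_j(a)\,e^{\eta(\hat W_j(a)-\hat W_{j-1}(a))},\qquad \frac1{\pi_{j+1}(a)}=\frac1{\tilde\pi_j(a)}+\lambda_j,$$
> where $\lambda_j>-\min_a1/\tilde\pi_j(a)$ is the unique number that makes $\pi_{j+1}$ sum to one.

The analysis uses two properties of step 2. Given the past, $\mathbb E\,x_t=\pi_j$, and every $a\ne0$ is probed with probability at least $\gamma$. By the first property, the probes cost nothing in expectation beyond playing $\pi_j$.

Step 5 does not divide by $\pi_j(a)$. A standard bandit update would, and this would magnify the measurement error of rarely played actions. Here each reading enters the exponent once with a plus sign, and one block later with a minus sign and the same coefficient.

## 3 Main Result

The difficulty of reading a score from comparisons is measured by
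$$\kappa=(1+\tau)^2e^{1/\tau}.$$

**Theorem 1 (Regret Bound for RECAP).** *Let $\delta\in(0,1)$, $\ell=\ln(8AT/\delta)$ and $B=(\kappa A\ell^5T^6)^{1/7}$. Run RECAP with $\eta=\ell/B$ and $m=\lceil12B^2/(\ell T)\rceil$. Against any adaptive adversary, with probability at least $1-\delta$,*
$$R_T\le4200\,AB=O\big(A^{8/7}\kappa^{1/7}\ell^{5/7}\,T^{6/7}\big).$$

This answers the open question. The next theorem shows that the rate cannot be improved.

**Theorem 2 (Lower Bound).** *For each $K\ge2$ there are $c_K>0$ and $T_K$ with the following property. Let $A\ge3$, $T\ge T_K$, $\tau\ge T^{-1/7}$ and $\varepsilon\in(0,1/16]$. Put $\kappa_\varepsilon=\tau^2e^{(1-8\varepsilon)/\tau}$. Then*
$$R_T^*\ge c_K\min\big\{\varepsilon T,\ \varepsilon^{4/7}\kappa_\varepsilon^{1/7}T^{6/7}\big\}.$$

**Corollary 3 (Minimax Regret).** *Fix $A\ge3$ and $K\ge2$. Uniformly over $\tau\ge T^{-1/7}$, and up to factors logarithmic in $T$,*
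$$R_T^*=\tilde\Theta\big(\min\{T,\ \kappa^{1/7}T^{6/7}\}\big).$$
*If $\tau=1/(\beta\ln T)$ with $\beta>0$ fixed, then $R_T^*=T^{(6+\beta)/7+o(1)}$ for $\beta\le1$, and $R^*_T=\Theta(T)$ for $\beta>1$.*

Theorem 2 is proved in Section 4, and the corollary in Appendix A.5. Theorem 1 follows from three lemmas. The first controls the normalization in step 5 and is proved in Appendix A.2.

**Lemma 1.** *We always have $\lambda_j\le\sum_a\ln(\tilde\pi_j(a)/\pi_{j+1}(a))$. If $9\eta m\le1$ and $|\hat W_j(a)-\hat W_{j-1}(a)|\le9m$ for all $a$, then $|\lambda_j|\le18A\eta m$.*

### 3.1 Readable History and Error Cancellation

Let $w_j(a)=W_{jm}(a)-W_{(j-1)m}(a)$ be the payoff accrued in block $j$. Let $e_j(a)=\hat W_j(a)-W_{jm}(a)$ be the reading error, so that $e_0=0$.

**Definition 1 (Readable history).** The history is *readable at block $j$* if, for every $a$:

- **(H1)** $|e_j(a)|\le4m$;
- **(H2)** $n_{jm}(a)-n_{(j-1)m}(a)\le3m\,\pi_j(a)$;
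- **(H3)** $\big|\sum_{i\le j}w_i(a)/\pi_i(a)-U_{jm}(a)\big|\le2\sqrt{\ell T/p}$.

**Lemma 2.** *Suppose that $m\le T$, $\gamma\le p$ and $\gamma m^3\ge128\,\ell\kappa T^2$. With probability at least $1-\delta$, the history is readable at every block completed before halting.*

The proof is in Appendix A.3. Condition (H1) is weak, since it allows an error larger than the entire payoff of a block. It suffices because the errors cancel. Define
$$y_j(a)=\frac{\exp(\eta e_{j-1}(a))}{\pi_j(a)},$$
which is the inverse probability of $a$ with the latest reading error undone.

**Lemma 3 (Recycling).** *Suppose that $9\eta m\le1$ and that the history is readable at blocks $1,\dots,j$. Let $\Lambda_j=\sum_{i\le j}\lambda_i$ and $\Gamma=160A\eta mT+2\sqrt{\ell T/p}$. Then, for every $a$,*
$$\big|\,y_{j+1}(a)-A+\eta U_{jm}(a)-\Lambda_j\,\big|\le\eta\Gamma.$$

*Proof.* Fix $a$ and omit it from the notation. Since $\hat W_i-\hat W_{i-1}=w_i+e_i-e_{i-1}$, step 5 gives the exact identity
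$$y_{i+1}=y_i\exp(-\eta w_i)+\lambda_i\exp(\eta e_i).$$
By the mean value theorem, for some $\vartheta\in[0,1]$,
$$y_{i+1}-y_i=-\eta\,\frac{w_i}{\pi_i}\exp(\eta e_{i-1}-\vartheta\eta w_i)+\lambda_i\exp(\eta e_i).$$

By (H1) and $|w_i|\le m$, the two exponents are at most $5\eta m$ and $4\eta m$ in absolute value. By (H2), $|w_i/\pi_i|\le3m$. By (H1) and Lemma 1, $|\lambda_i|\le18A\eta m$. Using $|\exp(v)-1|\le2|v|$ for $|v|\le1$, we get
$$\Big|y_{i+1}-y_i+\eta\frac{w_i}{\pi_i}-\lambda_i\Big|\le(30+144A)\eta^2m^2\le160A\eta^2m^2.$$
Sum over the at most $T/m$ blocks, note that $y_1=A$, and apply (H3). ∎

### 3.2 Proof of the Upper Bound

*Proof of Theorem 1.* Since $R_T\le2T$, we may assume $AB\le T/2100$.

*Parameters.* We have $B^2\ge\ell T$, so $m\le13B^2/(\ell T)$ and $\eta mT\le13B$. Also $B^3\ge\ell^2T^2$. This gives $2\sqrt{\ell T/p}=2\ell T\sqrt{12/B}\le7B$ and, because $B\le T$, it gives $\eta\le1$. Consequently
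$$m\le B\le T,\qquad 9\eta m\le1,\qquad A\le\eta T,\qquad\Gamma\le2100AB\le T.$$
Finally, $\gamma m^3\ge144B^7/(A\ell^4T^4)=144\,\ell\kappa T^2$. So Lemma 2 applies, and we work on its event.

*The algorithm does not halt.* Initially $\pi_1(a)=1/A\ge p$. Suppose that blocks $1,\dots,j$ have been completed. By (H1), $y_{j+1}(a)$ is within a factor of 2 of $1/\pi_{j+1}(a)$. Some action $b$ has $\pi_{j+1}(b)\ge1/A$, so $y_{j+1}(b)\le2A$. Apply Lemma 3 to $a$ and to $b$, and subtract:
$$\frac1{\pi_{j+1}(a)}\le2y_{j+1}(a)\le2(2A+2\eta T+2\eta\Gamma)\le12\eta T=\frac1p.$$

*The regret.* Let $J=\lfloor T/m\rfloor$. As $y_{J+1}(a)>0$, Lemma 3 gives
$$\eta U_{Jm}(a)\le A+\Lambda_J+\eta\Gamma\quad\text{for every }a.$$
Summing the first bound of Lemma 1 over blocks, the readings telescope:
$$\Lambda_J\le\eta\sum_a\hat W_J(a)+\sum_a\ln\frac{\pi_1(a)}{\pi_{J+1}(a)}\le\eta\sum_aW_{Jm}(a)+4A\eta m+A\ln\frac{12\eta T}{A}.$$
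The final incomplete block adds at most $2m$ to the regret. Therefore
$$R_T\le\frac A\eta\Big(1+\ln\frac{12\eta T}A\Big)+\Gamma+4Am+2m.\tag{1}$$
The first term is at most $2A\ell/\eta=2AB$, so $R_T\le2107AB$. ∎

Sublinear regret does not depend on correlating the entries of the slate. If they must be drawn independently from $\pi_j$, the two properties of step 2 hold with $\gamma=p^2$. For fixed $A$ and $\tau$, take $\eta=T^{-7/8}$ and the least $m$ allowed by Lemma 2, which is $\tilde\Theta(T^{3/4})$. Then (1) gives $R_T=\tilde O(T^{7/8})$.

## 4 Lower Bounds

Fix a learner. Let $\mathcal H_t$ be the public history of slates and rankings up to round $t$, and let $\bar x_t=\mathbb E[x_t\mid\mathcal H_{t-1}]$. The adversary can compute $\bar x_t$. Given $\mathcal H_{t-1}$, the slate in round $t$ is independent of the adversary's private randomness.

### 4.1 The Adversary

Let $L=\lfloor T/10\rfloor$, and let $1\le m\le L/100$ be an integer chosen later. Actions 1 and 2 are *good*. All other actions are *null* and always have utility zero. After round $10L$, all utilities are zero.

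In the first $8L$ rounds, both good actions have utility $1-4\varepsilon$. The adversary then names them so that $n_{8L}(1)\ge n_{8L}(2)$. For $8L<t\le10L$ and $a\in\{1,2\}$, it sets
$$u_t(a)=1-4\varepsilon+\varepsilon I_t\mathbf 1\{a=2\}+(\xi_j-b_t)h_t(a),\qquad I_t=\mathbf 1\{\bar x_t(2)<0.9\}.\tag{2}$$
The term with $I_t$ pushes the learner toward the action with the shorter history.

The last term of (2) is the hidden drift. It is present only in $J=\lfloor L/m\rfloor$ consecutive *windows* of length $m$, starting after round $9L$. Note that $Jm\ge L/2$. Window $j$ has an independent uniform sign $\xi_j$. For $t$ in that window, set
$$\mathcal G_{t-1}=\sigma(\mathcal H_{t-1},\xi_1,\dots,\xi_{j-1}),\qquad b_t=\mathbb E[\xi_j\mid\mathcal G_{t-1}].$$

It remains to define the direction $h_t$. Let
$$\mathcal E=\{n_{8L}(1)\ge2L,\ n_{9L}(2)\ge L/2\},\qquad\alpha_t=\mathbf 1_{\mathcal E}\,(1-I_t).$$
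Outside $\mathcal E$, take $h_t=g_t=0$. On $\mathcal E$, reset $g$ to zero at the start of each window, and define
$$g_t(a)=\frac1{n_t(a)}\sum_{s\le t\text{ in the window}}x_s(a)h_s(a),\qquad D_t=g_t(1)-g_t(2),$$
$$h_t(1)=g_{t-1}(1)+\varepsilon\alpha_t,\qquad h_t(2)=g_{t-1}(2)+\tfrac\varepsilon2\alpha_t\operatorname{sgn}(D_{t-1}).$$

Given $\mathcal G_{t-1}$ and the slate, the score $\mu_t(a)$ is a known number plus $\xi_jg_t(a)$. A comparison of the two good actions thus sees $\xi_j$ only through $D_t$, and $h_t(2)$ steers $D_t$ toward zero.

On $\mathcal E$, the definitions give
$$g_t(1)-g_{t-1}(1)=\frac{\varepsilon\alpha_tx_t(1)}{n_t(1)},\qquad g_t(2)-g_{t-1}(2)=\frac{\varepsilon\alpha_t\operatorname{sgn}(D_{t-1})\,x_t(2)}{2n_t(2)}.\tag{3}$$
Both increments are at most $\varepsilon/L$ in absolute value, so $|g_t(a)|\le\varepsilon m/L\le\varepsilon/100$. Hence, for either value of $\xi_j$, the utilities (2) lie in $[1-8\varepsilon,1]$. Moreover,
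$$\tfrac\varepsilon2\alpha_t-\tfrac\varepsilon{50}\le h_t(1)-h_t(2)\le2\varepsilon.\tag{4}$$

Let $z_t$ be the fraction of the slate occupied by null actions, and let $Z=\sum_{t\le10L}z_t$. The next lemma says that learning the signs requires null actions. It is proved in Appendix A.4.

**Lemma 4 (Hidden Signs).** *If $\tau\ge T^{-1/7}$ and $T\ge T_K$, then the average of $\mathbb E\,b_t^2$ over the $Jm$ window rounds is at most*
$$\frac1{200}+\frac{8K^2\varepsilon^2m^3}{\kappa_\varepsilon L^3}\,\mathbb EZ.$$

### 4.2 Proof of the Lower Bound

*Proof of Theorem 2.* Write $\rho=\mathbb ER_T$, $N=\sum_tI_t$, and
$$X_j=\sum_{t\text{ in window }j}(\xi_j-b_t)(h_t(1)-h_t(2)),\qquad M=\sum_jX_j.$$
Then $U_T(1)-U_T(2)=M-\varepsilon N$.

*Step 1: three sources of regret.* Let $q$ put weight $1/20$ on action 1 and $19/20$ on action 2. Then
$$\max_aU_T(a)\ge\langle q,U_T\rangle+\tfrac1{20}|M-\varepsilon N|.$$
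For $t\le10L$, with absent terms read as zero,
$$\langle q-x_t,u_t\rangle=(1-4\varepsilon)z_t+\varepsilon I_t\big(\tfrac{19}{20}-x_t(2)\big)+(\xi_j-b_t)\langle q-x_t,h_t\rangle.$$
The last term has mean zero. Indeed, $h_t$ is $\mathcal G_{t-1}$-measurable, and $x_t$ is independent of $\xi_j$ given $\mathcal G_{t-1}$. The middle term has mean at least $\varepsilon\,\mathbb EI_t/20$. So
$$\rho\ge\tfrac12\mathbb EZ+\tfrac\varepsilon{20}\mathbb EN+\tfrac1{20}\mathbb E|M-\varepsilon N|.$$
With the triangle inequality for the last bound, this yields
$$\mathbb EZ\le2\rho,\qquad\mathbb EN\le20\rho/\varepsilon,\qquad\mathbb E|M|\le20\rho.\tag{5}$$

*Step 2: the drift is usually present and hidden.* Suppose that
$$\rho\le\min\Big\{\frac{\varepsilon L}{4000},\ \frac{\kappa_\varepsilon L^3}{3200K^2\varepsilon^2m^3}\Big\}.\tag{6}$$
By (5) and Lemma 4, the average of $\mathbb Eb_t^2$ over window rounds is at most $1/100$. So the average of $\mathbb E|b_t|$ is at most $0.1$. Also $\mathbb EN\le L/200$.

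If $n_{8L}(1)<2L$, then $Z>4L$, which has probability at most $0.01$. If $n_{9L}(2)<L/2$, then $\sum_{8L<t\le9L}(1-x_t(2))>L/2$. This sum has mean at most $0.1L+\mathbb EN$, so by Markov's inequality the event has probability at most $0.21$. Thus $\mathbb P(\mathcal E)\ge0.78$. The average of $\mathbb E\alpha_t$ over window rounds is then at least $0.78-\mathbb EN/(Jm)\ge0.77$.

*Step 3: the drift accumulates.* By (4), $|X_j|\le4\varepsilon m$ and
$$\xi_jX_j=\sum_t(1-\xi_jb_t)(h_t(1)-h_t(2))\ge\sum_t\Big(\tfrac\varepsilon2(\alpha_t-|b_t|)-\tfrac\varepsilon{25}\Big).$$
By Step 2, the average of $\mathbb E|X_j|$ over windows is at least $\varepsilon m/4$. The $X_j$ are martingale differences, by the definition of $b_t$. Lemma 6 in Appendix A.1 gives $\mathbb E|M|\ge\varepsilon m\sqrt J/4096$. By (5), $\rho\ge c\,\varepsilon\sqrt{Lm}$ for an absolute constant $c>0$.

*Step 4: the window length.* Whether or not (6) holds, we have shown that
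$$\rho\ge c_K'\min\Big\{\varepsilon L,\ \frac{\kappa_\varepsilon L^3}{\varepsilon^2m^3},\ \varepsilon\sqrt{Lm}\Big\}$$
for some $c_K'>0$. Take $m=\lfloor\min\{L/100,\ (\kappa_\varepsilon^2L^5/\varepsilon^6)^{1/7}\}\rfloor$. This is at least 1 for large $T$, because $\kappa_\varepsilon\ge T^{-2/7}$. With this choice the third term is the smallest, and it has the order claimed. ∎

### 4.3 Two Variants

The same method explains the role of two features of the model. In the *full-information* model of [1], all $A$ actions are ranked in every round, with scores $U_t(a)/t$. The learner chooses a distribution over actions and earns its expected utility.

**Theorem 4.**

1. *If the requirement $u_t(0)=0$ is dropped, the bandit problem with two actions has minimax regret $\Omega(T)$, for every fixed $K$ and $\tau$.*
2. *For fixed $A\ge2$ and $\tau$, the full-information problem has minimax regret $\tilde\Theta(T^{5/6})$ against adaptive adversaries.*

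The proof is in Appendix A.6. The upper bound in part 2 follows the approach of [1] and is included for completeness. Our contribution to that part is the lower bound.

## 5 Discussion

**Summary.** Bandits with time-average ranking feedback are learnable at constant temperature, with no restriction on how the utilities vary. Rereading the accrued payoffs achieves the optimal exponent $6/7$, and learning remains possible down to the threshold temperature $1/\ln T$.

**Equilibrium Computation.** Suppose each player in a finite game has a reference action with payoff zero and runs RECAP. Theorem 1 applies to every player, because it allows adaptive opponents. The time average of the products of the players' slate distributions is then an $\tilde O(T^{-1/7})$-approximate coarse correlated equilibrium, with high probability.

**The Reference Action.** Shifting all utilities in a round by a constant does not change the regret. It does change differences of empirical means, because the actions have different histories. Part 1 of Theorem 4 shows that the normalization $u_t(0)=0$ cannot simply be removed from the bandit model.

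**Remaining Questions.** Our lower bounds use an adversary that observes past rankings. Theorem 1 also covers oblivious adversaries, but their optimal exponent may be smaller. We have not determined the optimal dependence on $A$ and $K$, or the exact bandit exponent when $A=2$.

## References

[1] M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.

[2] S. Sankagiri, J. Etesami, P. Fatemi, M. Grossglauser. Recycling history: Efficient recommendations from contextual dueling bandits. arXiv:2508.18841, 2025.

[3] D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, M. Restelli. Bandits with ranking feedback. NeurIPS, 2024.

[4] D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.

[5] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

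[6] J. Zimmert, T. Marinov. PROductive bandits: Importance weighting no more. NeurIPS, 2024.

[7] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[8] A. Kyle. Continuous auctions and insider trading. Econometrica, 1985.

[9] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.

## A Remaining Proofs

### A.1 Basic Martingale Results

**Lemma 5 (Freedman's inequality; see [9]).** *Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le b$, and fix $\theta\in(0,1/b]$. With probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_tX_t\Big|\le\theta\sum_t\mathbb E[X_t^2\mid\text{past}]+\ell/\theta.$$

**Lemma 6 (Anti-concentration).** *Let $X_1,\dots,X_J$ be martingale differences with $|X_j|\le4b$ and $\frac1J\sum_j\mathbb E|X_j|\ge b/4$. Then $M=\sum_jX_j$ satisfies $\mathbb E|M|\ge b\sqrt J/4096$.*

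*Proof.* Orthogonality and Jensen's inequality give $\mathbb EM^2\ge Jb^2/16$. Integrating Azuma's tail bound gives $\mathbb EM^4\le16(16Jb^2)^2$. By Hölder's inequality, $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}$. ∎

### A.2 Proof of Lemma 1

Write $\tilde\pi,\pi',\lambda$ for $\tilde\pi_j,\pi_{j+1},\lambda_j$. Step 5 says that $\pi'(a)/\tilde\pi(a)=1-\lambda\pi'(a)$. Hence $\ln(\tilde\pi(a)/\pi'(a))\ge\lambda\pi'(a)$, and summing over $a$ proves the first claim.

Let $S=\sum_a\tilde\pi(a)$. The same identity gives $S-1=\lambda\sum_a\tilde\pi(a)\pi'(a)$. The vectors $\tilde\pi$ and $\pi'$ are ordered in the same way, so Chebyshev's sum inequality gives $\sum_a\tilde\pi(a)\pi'(a)\ge S/A$. Since $|\ln S|\le9\eta m\le1$, we get $|\lambda|\le A|1-1/S|\le18A\eta m$. ∎

### A.3 Proof of the Readable History Condition

We prove Lemma 2. Conditional expectations in round $t$ are taken given the past and $u_t$. All martingale differences are set to zero after halting. We apply Lemma 5 at most four times for each block and action, so the total failure probability is at most $8ATe^{-\ell}=\delta$. The hypotheses imply $pm\ge\gamma m\ge\ell$.

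*(H1).* This is trivial for $a=0$, so fix $a\ne0$. Let $\bar V^\pm$ be the sum of the conditional means of the per-round contributions to $V^\pm$. Scores lie in $[-1,1]$, so with $\theta=m/(8(1+\tau)T)\le1/8$ we have
$$\bar V^\pm\ge\frac{\gamma m}{2e^{1/\tau}}\ge\frac\ell{\theta^2}.$$
The contributions lie in $[0,1]$, so their variances are at most their means. Lemma 5 gives $|V^\pm-\bar V^\pm|\le2\theta\bar V^\pm$. Therefore
$$\big|\tau\ln(V^+/V^-)-\tau\ln(\bar V^+/\bar V^-)\big|\le8\tau\theta\le m/T.\tag{7}$$

Write $n=n_{jm}(a)$ and $W=W_{jm}(a)$. Consider any round $t$ of the block, and any slate that could be drawn in that round and gives $a$ a share $c\in(0,1]$. That slate would give $a$ the score
$$\mu=\frac{W_{t-1}(a)+cu_t(a)}{n_{t-1}(a)+c}.$$
This score satisfies
$$|n\mu-W|=\big|(n-n_{t-1}(a)-c)\mu+cu_t(a)-(W-W_{t-1}(a))\big|\le3m.$$

Because $\sigma(v)=e^v\sigma(-v)$, the ratio $\bar V^+/\bar V^-$ is a weighted average of $e^{\mu/\tau}$ over such scores. Hence $|n\tau\ln(\bar V^+/\bar V^-)-W|\le3m$. Together with (7) and $n\le T$, this gives (H1).

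*(H2).* Lemma 5 with $\theta=1$ bounds the exposure in block $j$ by $2m\pi_j(a)+\ell\le3m\pi_j(a)$.

*(H3).* For $t$ in block $i$, let $X_t=(x_t(a)/\pi_i(a)-1)u_t(a)$. These are martingale differences. Their absolute values and conditional second moments are at most $1/p$. Apply Lemma 5 with $\theta=\sqrt{\ell p/T}$, which is at most $p$ because $\ell\le pT$. ∎

### A.4 Proof of Lemma 4

*The discrepancy $D_t$ stays small.* On $\mathcal E$, for $9L\le t\le10L$,
$$L/2\le n_t(2)\le10L,\qquad n_t(2)\le n_{8L}(1)+2L\le2n_t(1).$$
Let $d_t=LD_t/\varepsilon$. By (3), $|d_t-d_{t-1}|\le2$, and $d_t=d_{t-1}$ when $\alpha_t=0$.

Suppose that $\alpha_t=1$ and $d_{t-1}\ne0$. Then $\bar x_t(2)\ge0.9$ and $\bar x_t(1)\le0.1$. With $n=n_{t-1}(2)\ge8$, equation (3) gives
$$\mathbb E[\operatorname{sgn}(d_{t-1})(d_t-d_{t-1})\mid\mathcal H_{t-1}]\le L\Big(\frac{0.2}n-\frac{0.45}{n+1}\Big)\le-\frac{0.2L}n\le-\frac1{50}.$$

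Taylor's theorem gives $|d+v|^3\le|d|^3+3d|d|v+3|d|v^2+|v|^3$. So in every round the conditional expected increase of $|d_t|^3$ is at most
$$\max_{d}\big(-\tfrac3{50}d^2+12|d|+8\big)=608.$$
Each window starts at $d=0$, so $\mathbb E|d_t|^3\le608m$. By Jensen's inequality,
$$\mathbb ED_t^2\le72\,\varepsilon^2m^{2/3}/L^2.\tag{8}$$

*Information in one ranking.* Condition on $\mathcal G_{t-1}$ and the slate. The two values of $\xi_j$ give score vectors that differ by $2g_t$, where $g_t$ is zero on null actions.

A ranking consists of at most $K$ softmax choices. For each choice, the Kullback–Leibler divergence between the two laws is a Bregman divergence of the log-sum-exp function. It therefore equals $2/\tau^2$ times the variance of $g_t$ under the softmax law at some intermediate score vector.

If no good action remains, this variance is zero. Otherwise, let $a$ be a remaining good action. Its intermediate score is at least $1-8\varepsilon$, so a null action is chosen with probability at most $Kz_te^{-(1-8\varepsilon)/\tau}$. The variance is at most the second moment about $g_t(a)$, which is at most
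$$D_t^2+(\varepsilon m/L)^2Kz_te^{-(1-8\varepsilon)/\tau}.$$
By the chain rule, the divergence between the two ranking laws, in either direction, is at most
$$\frac{2K}{\tau^2}D_t^2+\frac{2K^2\varepsilon^2m^2}{\kappa_\varepsilon L^2}z_t.\tag{9}$$
By convexity, (9) also bounds the conditional mutual information between $\xi_j$ and the ranking.

*Information in one window.* Let $\mathcal I_j$ be the mutual information between $\xi_j$ and the public history of window $j$, given the earlier history and signs. The slates contribute nothing to it, by conditional independence. By the chain rule, (8) and (9),
$$\mathcal I_j\le\frac{144K\varepsilon^2m^{5/3}}{\tau^2L^2}+\frac{2K^2\varepsilon^2m^2}{\kappa_\varepsilon L^2}\sum_{t\text{ in window }j}\mathbb Ez_t.$$
The first term is at most $KT^{2/7}/L^{1/3}$, which is below $1/400$ for $T\ge T_K$. Pinsker's inequality gives $\mathbb Eb_t^2\le2\mathcal I_j$ throughout window $j$. Averaging over windows and using $J\ge L/(2m)$ proves the lemma. ∎

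### A.5 Proof of Corollary 3

The upper bound is Theorem 1 with $\delta=1/T$, together with $R_T\le2T$. For the lower bound we apply Theorem 2 in two ranges.

- If $\tau\ge1/(2\ln T)$, let $s=\min\{\tau,1\}$ and $\varepsilon=s/16$. Then $\kappa_\varepsilon\ge e^{-1/2}s^2\kappa/4$. Hence $R_T^*=\Omega(s\min\{T,\kappa^{1/7}T^{6/7}\})$, and $s\ge 1/(2\ln T)$.
- If $T^{-1/7}\le\tau<1/(2\ln T)$, let $\varepsilon=1/32$. Then $\kappa_\varepsilon\ge T^{-2/7}T^{3/2}\ge T$, so $R_T^*=\Omega(T)$.

For $\tau=1/(\beta\ln T)$ we have $\kappa=T^{\beta+o(1)}$, which gives the exponent for $\beta\le1$. For $\beta>1$, take $\varepsilon=(1-1/\beta)/16$. Then $\kappa_\varepsilon=\tau^2T^{(\beta+1)/2}\ge T$ for large $T$, so $R_T^*=\Omega(T)$. ∎

### A.6 Proof of Theorem 4

*Part 1.* Use the adversary of Section 4 with two good actions and no null action. Take $\varepsilon=1/16$ and $m=\lfloor L/100\rfloor$. Now $Z=0$, so the second condition in (6) is not needed. Steps 1–3 give $\rho\ge\min\{\varepsilon L/4000,\ c\,\varepsilon\sqrt{Lm}\}=\Omega(T)$.

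*Part 2, upper bound.* Every round probes every action. The proof of (H1) applies with $\gamma=1$, $n_t(a)=t$ and $W_t=U_t$. Take $\delta=1/T$ and $m=\lceil(128\ell\kappa T^2)^{1/3}\rceil$. With probability at least $1-\delta$, every round $t$ of every block $j$ satisfies $\|\hat W_{j-1}-U_{t-1}\|_\infty\le5m$.

In block $j$, play the distribution proportional to $\exp(\eta\hat W_{j-1})$. It is within $10\eta m$ in $\ell_1$ of the exponential-weights distribution proportional to $\exp(\eta U_{t-1})$. The latter has regret at most $(\ln A)/\eta+\eta T/2$. Optimizing $\eta$ gives regret $O(\sqrt{mT\ln A})=\tilde O(T^{5/6})$.

*Part 2, lower bound.* Split the second half of the horizon into windows of length $m=\lfloor(\tau^2T^2/(4A))^{1/3}\rfloor$. Define $\xi_j$ and $b_t$ as before. Set $u_t(1)=(\xi_j-b_t)/2$ inside windows, and set all other utilities to zero. Every learner then earns zero in expectation. As $\mathbb EU_T(1)=0$, the expected regret is $\mathbb E|U_T(1)|/2$.

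The two values of $\xi_j$ give scores for action 1 that differ by at most $2m/T$. As in Appendix A.4, one ranking carries information at most $Am^2/(2\tau^2T^2)$. A window therefore carries at most $1/8$, and $\mathbb E|b_t|\le1/2$.

The window sums $X_j=\sum_tu_t(1)$ are martingale differences with $|X_j|\le m$ and $\mathbb E|X_j|\ge\mathbb E[\xi_jX_j]\ge m/4$. Lemma 6 gives $\mathbb E|U_T(1)|=\Omega(\sqrt{Tm})=\Omega(T^{5/6})$. ∎
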